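# Differentially Private Computation of Basic Reproduction Numbers Without a Trusted Curator: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic reproduction number $R_0$ of a networked epidemic model depends on sensitive weights that are held by many communities. We determine, up to logarithmic factors, how accurately these communities can compute $R_0$ without a trusted curator. Each of $n$ communities holds one row of the next generation matrix and follows the protocol. An upper bound on $R_0$ is public, and all messages together must be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, under changes of Frobenius norm $k$. For symmetric weights, maximum degree $\Delta$, and $\delta>0$, we give an interactive protocol with error $\tilde O(\Delta^{1/4}k/\epsilon)$. On the complete topology, for $\delta\le\epsilon/(10\sqrt n)$ and a large enough bound on $R_0$, every protocol has error $\Omega(n^{1/4}k/\epsilon)$, while perturbing the weights independently forces error $\tilde\Omega(n^{1/2}k/\epsilon)$. The fourth-root bounds extend to directed networks, with a matching factor for a public bound on transient growth. Finally, we show that the fourth-root rate cannot be attained with $\delta=0$.

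## I. Introduction

In a networked epidemic model, $R_0$ is the spectral radius of a matrix $W$ of transmission weights. The weights are built from travel and contact records, so a published value of $R_0$ may disclose information about individuals. Chen et al. [1] proposed to protect $W$ with differential privacy, treating two matrices as adjacent when they are within distance $k$ in the Frobenius norm. They add bounded Gaussian noise of scale $\sigma$ to each weight of a symmetric $W$. Their bound on the resulting error in $R_0$ is $\sigma\sqrt{n_w}$, where $n_w$ is the number of positive weights. On a complete graph this is $\sigma n$.

A curator who sees all of a symmetric $W$ can do much better. By Weyl's inequality, $R_0$ has sensitivity at most $k$, so the Laplace mechanism has error $O(k/\epsilon)$. Input perturbation nevertheless has an important advantage: the holders of the weights can carry it out themselves. Later work [2] makes such a division of data among local authorities explicit. This leads to the question of how much accuracy must be lost when there is no curator.

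We show that the loss is the fourth root of the size of the network. The following table gives errors in units of $k/\epsilon$ for symmetric weights on the complete topology. It omits logarithmic factors and assumes that $\epsilon\le 1$, that $\delta\le\epsilon/(10\sqrt n)$, and that the public bound on $R_0$ is at least $\sqrt n\,k/\epsilon$.

| Method | Optimal error |
|---|---|
| Trusted curator | $1$ |
| Any protocol without a curator, $\delta>0$ | $n^{1/4}$ (Theorems 1 and 2) |
| Input perturbation, $\delta>0$ | $n^{1/2}$ (Theorem 3) |
| Any protocol without a curator, $\delta=0$ | at least $n^{1/2}$ (Theorem 4) |

With the same conventions, our contributions are:

1. A protocol, for communities that follow it, with error $\kappa\Delta^{1/4}$ on any topology of maximum degree $\Delta$. Here $\kappa=1$ for symmetric weights. For directed networks, which [1] left open, $\kappa$ is a public bound on transient growth.
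2. A matching lower bound on topologies with a clique of size proportional to $\Delta$, valid for any number of rounds.
3. A lower bound for input perturbation that holds for all noise distributions and all estimators.
4. Lower bounds for pure privacy. For directed networks with $\kappa=2$, small $\epsilon$, and a large enough bound on $R_0$, the error must be nearly linear in $n$.

**Relation to prior work:** Weight adjacency is due to Sealfon [3], and we use the Frobenius version from [1]. Requiring privacy of all exchanged messages is standard in private consensus [4]. The best earlier guarantee that we know of in this setting is $\tilde O(\sqrt\Delta\,k/\epsilon)$, which follows from Gaussian input perturbation [5] and Weyl's inequality. An $\Omega(\sqrt n)$ bound is known for releasing a whole graph Laplacian in spectral norm [6], but it does not apply to a single eigenvalue.

Our protocol is a noisy power iteration, as are those in [7]–[9]. Those methods scale the noise to the largest sensitivity compatible with the current iterate $v$. Here that sensitivity is $k\|v\|$, which produces as much noise as input perturbation. We use instead that an adjacent matrix is fixed before the iterates are drawn. Algorithmic randomness is also used for privacy in [10] and [11], and our stopping rule is in the spirit of propose-test-release [12]. The new ingredient is a public test that controls the covariance of the iterates.

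The $\sqrt n$ lower bound for distributed counting [13], [14] suggests the instance behind Theorem 2. It does not apply directly, because our communities share entries and can recognize one another. Interactive lower bounds for subgraph counts under edge privacy appear in [15]. Our proof uses the cut-and-paste property of protocols [16]. Theorem 3 uses the information-percolation method of [17], [18].

## II. Background and Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$. For a matrix $W$, we denote its $i$th row by $W_i$, its spectral radius by $\rho(W)$, its spectral norm by $\|W\|$, and its Frobenius norm by $\|W\|_F$. Vector norms are Euclidean. For a set $S$, the vector $\mathbf 1_S$ is its indicator, and $v[S]$ and $\Sigma[S]$ are the corresponding subvector and principal submatrix. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless indicated.

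### B. Networked Epidemic Models

A *topology* is a set $E\subseteq[n]^2$, with $n\ge2$, that contains all self-loops. Let $\mathcal N_i=\{j:(i,j)\in E\}$ and $\Delta=\max_i|\mathcal N_i|$. Let $\mathcal W$ be the set of nonnegative matrices that vanish outside $E$. A networked SIS or SIR model with transmission matrix $B$ and recovery matrix $\Gamma=\mathrm{diag}(\gamma_i)$ has next generation matrix $W=\Gamma^{-1}B\in\mathcal W$, and $R_0=\rho(W)$.

For $\kappa\ge1$, define
$$\mathcal W_\kappa=\{W\in\mathcal W:\ \|W^s\|\le\kappa\,\rho(W)^s\text{ for all }s\ge1\}.$$
Symmetric matrices in $\mathcal W$ belong to $\mathcal W_1$. If only $B$ is symmetric, then $\Gamma^{1/2}W\Gamma^{-1/2}$ is symmetric, so we may take $\kappa=(\max_i\gamma_i/\min_i\gamma_i)^{1/2}$.

### C. Differential Privacy

Fix $k>0$ and $0<\epsilon\le1$. Two matrices $W,W'\in\mathcal W$ are *adjacent* if $\|W-W'\|_F\le k$.

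**Definition 1** ([19])**.** A family of laws $(P_W)_{W\in\mathcal W}$ is *$(\epsilon,\delta)$-differentially private* if $P_W(F)\le e^\epsilon P_{W'}(F)+\delta$ for all adjacent $W,W'$ and all events $F$. ◊

**Remark 1.** A curator attains error $O(\kappa k/\epsilon)$ on $\mathcal W_\kappa$ with $\delta=0$. Indeed, for $W\in\mathcal W_\kappa$ and $r>\rho(W)$, the norm $\sup_{s\ge0}\|W^sx\|/r^s$ lies between $\|x\|$ and $\kappa\|x\|$. Its induced matrix norm gives $\rho(W')\le r+\kappa\|W-W'\|$. Thus $\rho$ is $\kappa$-Lipschitz on $\mathcal W_\kappa$, and the curator can add Laplace noise to a Lipschitz extension.

### D. Setup for Private Analysis

The topology and a bound $\bar R\ge R_0$ are public. Community $i$ holds the row $W_i$. Unlike [1], we assume no public intervals for individual weights.

**Definition 2.** A *protocol* runs for a bounded number of steps. At each step, the earlier messages determine which community speaks, or that the protocol stops. The speaker publishes a random message whose law depends only on its row and the earlier messages. The *transcript* $\omega$ is the list of all messages, and the estimate $\tilde R_0$ is a function of $\omega$. The protocol is private if the laws $P_W$ of $\omega$ satisfy Definition 1. ◊

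Public coins are allowed as messages. Private memory adds no power, because a community can resample its coins conditionally on its earlier messages. There are no secret channels, aggregators, or shufflers.

A protocol is *$\alpha$-accurate* on a class of matrices if $P_W(|\tilde R_0-R_0|\le\alpha)\ge2/3$ for every $W$ in the class with $R_0\le\bar R$. Whenever we state a lower bound for symmetric matrices, its proof uses privacy only between symmetric matrices.

### E. Problem Statement

**Problem 1.** Design a private protocol for $R_0$ that improves on input perturbation.

**Problem 2.** Determine the smallest error of any private protocol.

**Problem 3.** Decide whether this error can be attained by input perturbation, or with $\delta=0$.

### F. Probability Background

**Lemma 1** ([20, Lemma 1])**.** If $Z$ is a centered Gaussian vector with covariance $\Sigma$, then for all $x>0$,
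$$\mathbb P\Big(\big|\|Z\|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt x+2\|\Sigma\|x\Big)\le2e^{-x}.$$

We also use Gaussian concentration for Lipschitz functions and the matrix Bernstein inequality [21].

## III. Privacy Protocol for $R_0$

### A. The Protocol

To compare $R_0$ with a number $t$, the communities simulate independent copies of the linear system with matrix $W/t$, driven by white noise. They stop when the copies differ too much in energy on some neighborhood.

Given $0<\delta\le1/3$ and $\kappa\ge1$, set
$$L=\Big\lceil\log\frac{20n\kappa(1+\bar R\epsilon/k)}{\delta}\Big\rceil,\qquad \alpha_*=6000\,\kappa\,\Delta^{1/4}L^2\,\frac k\epsilon .$$

**Mechanism 1.** Start with the interval $[a,b]=[0,\bar R]$. While $b-a>\alpha_*$, set
$$t=\frac{a+b}2,\quad h=\frac{b-a}4,\quad \eta=\frac ht,\quad m=2L+1,\quad T=\Big\lceil\frac{10L}\eta\Big\rceil,\quad \tau=\frac{40\kappa^2\sqrt\Delta\,L}{\eta},$$
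and run the following *test*, starting from $v_0^1=\dots=v_0^m=0\in\mathbb R^n$.

1. In round $\ell=1,\dots,T$, each community $i$ publishes
$$v_\ell^p(i)=t^{-1}W_iv_{\ell-1}^p+g_\ell^p(i),\qquad p\in[m],$$
where the $g_\ell^p(i)$ are fresh independent standard Gaussians.
2. After each round, if some $i$ satisfies
$$\max_p\|v_\ell^p[\mathcal N_i]\|^2-\min_p\|v_\ell^p[\mathcal N_i]\|^2>\tau,$$
then raise an *alarm*, end the test, and set $a=t-h$.
3. If all $T$ rounds pass without an alarm, set $b=t+h$.

When $b-a\le\alpha_*$, output $\tilde R_0=b$. ◊

**Theorem 1.** *On every topology, Mechanism 1 is $(\epsilon,\delta)$-differentially private on all of $\mathcal W$, and it uses $O(L\bar R/\alpha_*)$ rounds. If $R_0\le\bar R$, then $\tilde R_0\ge R_0$ with probability at least $1-\delta$. If also $W\in\mathcal W_\kappa$, then with probability at least $1-\delta$,*
$$R_0\le\tilde R_0\le R_0+\alpha_*.$$

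*Proof:* See Appendix A. ∎

The exponent has a simple origin. In a stable system, the energy of a neighborhood fluctuates on the scale $\sqrt\Delta$. A growing mode is therefore noticed once its variance reaches this scale, which is when its amplitude is about $\Delta^{1/4}$. Until then, a fixed change of norm $k$ in $W$ moves the messages by only about $k\Delta^{1/4}/t$. A change chosen after seeing the iterate could move them by $k\sqrt\Delta/t$.

**Remark 2.** A coalition that follows the protocol can compute its own noise from its rows and the transcript. Its view is therefore private with respect to adjacent matrices that agree on its rows. We do not claim privacy against communities that publish false values. The constants are not optimized, and the improvement over input perturbation is asymptotic.

### B. Use of $\tilde R_0$ for Epidemic Analysis

The error in Theorem 1 is one-sided. If $R_0\le\bar R$, then the probability of reporting $\tilde R_0\le1$ when $R_0>1$ is at most $\delta$, even if $\kappa$ was chosen too small.

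For symmetric $W$, [1, Theorem 1] bounds the remaining susceptible fraction of some community by $1/R_0$. With probability at least $1-\delta$, an analyst who sees $\tilde R_0>\alpha_*$ correctly places this bound in the interval $[1/\tilde R_0,\ 1/(\tilde R_0-\alpha_*)]$.

## IV. Limits on Accuracy Without a Curator

### A. Arbitrary Protocols

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that the topology contains a clique on $d\ge200$ nodes and that $\delta\le\epsilon/(10\sqrt d)$. If an $(\epsilon,\delta)$-differentially private protocol is $\alpha$-accurate on $\mathcal W_\kappa$, then*
$$\alpha\ge c\,\min\{\bar R,\ \kappa\,d^{1/4}k/\epsilon\}.$$
*For $\kappa=1$, accuracy on symmetric matrices suffices.*

*Proof:* See Appendix B. ∎

Error $\bar R$ is trivially attainable. Thus Theorems 1 and 2 solve Problem 2 to within a factor $O(L^2)$ when $\delta>0$ and $d$ is proportional to $\Delta$. For example, take the complete topology, symmetric weights, and $\bar R=4$. A small constant error is then attainable exactly when $n$ is at most of order $(\epsilon/k)^4$, up to logarithmic factors.

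### B. Input Perturbation

An *input perturbation mechanism* takes a symmetric $W$ and publishes independent random variables $Y_{ij}$, $i\le j$, where the law of $Y_{ij}$ depends on $W$ only through $w_{ij}$. These laws and the estimator are otherwise arbitrary. The mechanism of [1] has this form.

**Theorem 3.** *There are absolute constants $c,n_0>0$ with the following property. Consider the complete topology with $n\ge n_0$, and let $\delta\le\epsilon/(10\sqrt n)$. If an $(\epsilon,\delta)$-differentially private input perturbation mechanism is $\alpha$-accurate on symmetric matrices, then*
$$\alpha\ge\frac{c}{\log^2n}\,\min\Big\{\bar R,\ \sqrt{\frac n{\log n}}\;\frac k\epsilon\Big\}.$$

*Proof:* See Appendix C. ∎

In particular, the gap between input perturbation and Mechanism 1 cannot be closed by debiasing or by any other post-processing.

### C. Pure Privacy

**Theorem 4.** *Consider an $(\epsilon,0)$-differentially private protocol.*

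*(a) On any topology with $n\ge10$, if the protocol is $\alpha$-accurate on symmetric matrices, then*
$$\alpha\ge\tfrac12\min\{\bar R,\ \sqrt n\,k/(10\epsilon)\}.$$

*(b) There is an absolute constant $\epsilon_0>0$ such that, for each $\xi\in(0,1)$, there are $c_\xi,n_\xi>0$ with the following property. On the complete topology with $n\ge n_\xi$ and $\epsilon\le\epsilon_0$, if the protocol is $\alpha$-accurate on $\mathcal W_2$, then*
$$\alpha\ge c_\xi\min\{\bar R,\ n^{1-\xi}k/\epsilon\}.$$

*Proof:* See Appendix D. ∎

Under the hypotheses of part (b), and with $\bar R= nk/\epsilon$, the error is $O(k/\epsilon)$ with a curator. Without one, it is $\tilde O(n^{1/4}k/\epsilon)$ for $\delta>0$ and nearly $nk/\epsilon$ for $\delta=0$.

## V. Conclusions

For communities that follow the protocol, the worst-case cost of computing $R_0$ without a curator is the fourth root of the maximum degree, up to logarithmic factors. On the complete topology, neither input perturbation nor pure privacy attains this rate. It remains open whether the rate can be attained in one round by randomizing whole rows, or in the presence of dishonest communities. The exact rate under pure privacy is also open.

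## Appendix

The lower bounds use two standard facts. First, suppose that each row ranges over a finite set. Dominate each message law by its average over the speaker's possible rows, and group the resulting densities by speaker. The transcript then has density
$$p_W(\omega)=\prod_{i=1}^nf_i(\omega,W_i)\tag{1}$$
with respect to a measure that does not depend on $W$.

Second, put $K=k/(2\epsilon)$ and $\delta'=e\delta/\epsilon$. Applying Definition 1 along $\lfloor1/\epsilon\rfloor$ equal steps of a segment gives
$$P_W(F)\le e\,P_{W'}(F)+\delta'\qquad\text{whenever }\|W-W'\|_F\le K.\tag{2}$$
If $\delta=0$, then all the laws $P_W$ are equivalent. The same argument gives, almost surely,
$$|\log(p_W/p_{W'})|\le\epsilon\,(1+\|W-W'\|_F/k).\tag{3}$$

### A. Proof of Theorem 1

If $\bar R\le\alpha_*$, then nothing is sent and the claims are immediate. Otherwise, the values of $h$ form a geometric sequence with ratio $3/4$ whose last term exceeds $\alpha_*/4$. Hence there are at most $4L$ tests, and
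$$\sum h^{-1}\le16/\alpha_*,\qquad\sum h^{-2}\le37/\alpha_*^2.\tag{4}$$
The definitions also give
$$L\ge5,\quad n,\kappa\le e^L,\quad 2\le1/\eta\le e^L/120,\quad m\le3L,\quad T\le11L/\eta.$$
Since $t\le\bar R$, the bound on the number of rounds follows from (4).

Fix one test and condition on the earlier tests. Continue its recursion for all $T$ rounds, ignoring alarms. The $m$ copies are then independent centered Gaussian processes. With $A=W/t$, the covariance of $v_\ell^p$ is
$$\Sigma_\ell=\sum_{s=0}^{\ell-1}A^s(A^s)^\top.$$
Let $\ell_*$ be the first $\ell$ for which $\max_i\|\Sigma_\ell[\mathcal N_i]\|>16\tau$, or $\infty$ if there is none. This number does not depend on the noise in the test.

**Lemma 2.**

*(a) If $\ell_*\le T$, then an alarm occurs by round $\ell_*$, except with probability $e^{-2L}$.*

*(b) If $R_0\ge t+h$, then $\ell_*\le T$.*

*(c) If $W\in\mathcal W_\kappa$ and $R_0\le t-h$, then an alarm occurs with probability at most $e^{-2L}$.*

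*Proof:* (a) Choose $i$ with $\beta=\|\Sigma_{\ell_*}[\mathcal N_i]\|>16\tau$. Each energy $\|v_{\ell_*}^p[\mathcal N_i]\|^2$ has the form $\beta z^2+Y$, where $z$ is a standard Gaussian independent of $Y$. The density of $z^2$ is decreasing. Thus the energy falls in any given interval of length $2\tau$ with probability at most $\mathbb P(z^2\le1/8)<1/e$. To avoid an alarm, the other $2L$ energies must all lie within $\tau$ of the first. This has probability at most $e^{-2L}$.

(b) Since $(1+\eta)^2\ge e^\eta$ for $0\le\eta\le1/2$,
$$\operatorname{tr}\Sigma_T\ge\|A^{T-1}\|^2\ge(1+\eta)^{2(T-1)}\ge e^{9L}.$$
Some diagonal entry of $\Sigma_T$ is therefore at least $e^{8L}$, whereas $16\tau\le640Le^{7L/2}<e^{8L}$. Since $i\in\mathcal N_i$ for all $i$, the claim follows.

(c) Here $\|A^s\|\le\kappa(1-\eta)^s$. It follows that $\|\Sigma_\ell\|\le\kappa^2/\eta$ and $\|\Sigma_\ell[\mathcal N_i]\|_F\le\sqrt\Delta\,\kappa^2/\eta$. By Lemma 1 with $x=5L$, each energy is within $\tau/2$ of its mean, except with probability $2e^{-5L}$. The mean is the same for all copies. A union bound finishes the proof, since $2nmT\le e^{3L}$. ∎

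*Accuracy.* By (a) and (b), a test violates the invariant $R_0\le b$ with probability at most $e^{-2L}$. By (c), the same holds for the invariant $a\le R_0$ when $W\in\mathcal W_\kappa$. The total failure probability is at most $8Le^{-2L}\le\delta$.

*Privacy.* Fix adjacent $W,W'\in\mathcal W$, put $D=W-W'$, and run the protocol on $W$. The choice of tests and their stopping times are functions of earlier messages. The log-likelihood ratio of the transcript is therefore $M+Q/2$, where
$$M=\sum\langle Dv_{\ell-1}^p/t,\ g_\ell^p\rangle,\qquad Q=\sum\|Dv_{\ell-1}^p/t\|^2.$$
Both sums run over all tests, executed rounds, and copies.

We first bound the contribution of one test to $Q$. The row $D_i$ is supported on $\mathcal N_i$. For $\ell<\ell_*$, the process that ignores alarms thus satisfies
$$\mathbb E\|Dv_\ell^p\|^2=\sum_iD_i\Sigma_\ell D_i^\top\le16\tau k^2.$$
Stack the vectors $Dv_\ell^p$, for $p\in[m]$ and $\ell<\min\{\ell_*,T\}$, into one Gaussian vector. Its covariance is block diagonal with $m$ blocks, each of trace at most $V=16T\tau k^2$. By Lemma 1 with $x=m$, its squared norm is at most $5mV$, except with probability $2e^{-m}\le e^{-2L}$.

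By Lemma 2(a), these are the only vectors that contribute to $Q$, except with a further probability $e^{-2L}$. Outside the two exceptional events, the test contributes at most
$$5mV/t^2\le105600\,\kappa^2\sqrt\Delta\,L^3k^2/h^2.$$
Summing with (4) and substituting $\alpha_*$ gives
$$\mathbb P\big(Q>\epsilon^2/(8L)\big)\le8Le^{-2L}\le e^{-L}.$$

Each $g_\ell^p$ is independent of the past, so $\mathbb E\exp(\lambda M-\lambda^2Q/2)=1$ for every $\lambda$. Taking $\lambda=4L/\epsilon$ and applying Markov's inequality gives
$$\mathbb P\big(M>\epsilon/2,\ Q\le\epsilon^2/(8L)\big)\le e^{-L}.$$
Hence the log-likelihood ratio exceeds $\epsilon$ with $P_W$-probability at most $2e^{-L}\le\delta$. This implies the inequality in Definition 1. ∎

### B. Proof of Theorem 2

*The instances.* Set
$$\nu=\lfloor d/2\rfloor,\qquad s=\lfloor\sqrt\nu/10\rfloor,\qquad w=\min\Big\{\frac K{\sqrt{2s}},\frac{\bar R}{2\kappa s}\Big\},\qquad\lambda=ws.$$
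For $S\subseteq[\nu]$, define a matrix on the clique, extended by zeros, by
$$W_S=w\mathbf 1_S\mathbf 1_S^\top\quad(\kappa<2),\qquad W_S=\begin{pmatrix}0&\lambda I+w\mathbf 1_S\mathbf 1_S^\top\\ \kappa^2\lambda I&0\end{pmatrix}\quad(\kappa\ge2).$$
For $|S|=0$ and $|S|=s$, the spectral radii are $0$ and $\lambda$ in the first case. They are $\kappa\lambda$ and $\sqrt2\kappa\lambda$ in the second. In that case, $W_S^2$ is symmetric and $\|W_S\|=\kappa^2\lambda\le\kappa\rho(W_S)$.

Thus these matrices lie in $\mathcal W_\kappa$ and have $R_0\le\bar R$, and the two values of $R_0$ differ by at least $0.4\kappa\lambda$. It suffices to prove $\alpha\ge0.2\kappa\lambda$.

Write $P_S$ and $p_S$ for the law and density of the transcript on $W_S$. Let $\bar P$ and $\bar p$ be their averages over all sets of size $s$.

*The hidden set cannot be found.* Draw a uniform set $S$ of size $s$, then $\omega\sim P_S$, and then an independent sample $S'$ from the posterior of $S$ given $\omega$. The set $S'$ is a post-processing of $\omega$. Where $\bar p=0$, let it be an arbitrary set of size $s$.

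If $|U|=s-1$ and $i\notin U$, then $\|W_{U\cup\{i\}}-W_U\|_F=w\sqrt{2s-1}\le K$. By (2),
$$P_{U\cup\{i\}}(i\in S')\le e\,P_U(i\in S')+\delta'.$$
Average over $i\notin U$ and over $U$, and use $|S'|=s$. This gives
$$\mathbb P(S\cap S'\ne\emptyset)\le\mathbb E|S\cap S'|\le s\Big(\frac{es}{\nu-s+1}+\delta'\Big)\le0.05.\tag{5}$$

*The hidden set cannot be detected.* The matrix $W_S$ differs from $W_\emptyset$ only in the rows indexed by $S$. For disjoint $S$ and $S'$, (1) therefore gives
$$p_S\,p_{S'}=p_\emptyset\,p_{S,S'},$$
where $p_{S,S'}$ is the density on the input $W_S+W_{S'}-W_\emptyset$.

Let $\psi(\omega)=\mathbb P(S\cap S'=\emptyset\mid\omega)$. By Bayes' rule,
$$\bar p^{\,2}\psi=\binom\nu s^{-2}\sum_{S\cap S'=\emptyset}p_S\,p_{S'}=p_\emptyset\,r,$$
where $r\ge0$ and $\int r\le1$. For any event $F$, (5) and the Cauchy-Schwarz inequality now give
$$\bar P(F)-0.05\le\int_F\bar p\,\psi\le\int_F\bar p\sqrt\psi=\int_F\sqrt{p_\emptyset\,r}\le\sqrt{P_\emptyset(F)}.$$

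Suppose that $\alpha<0.2\kappa\lambda$. Let $F$ be the event that $\tilde R_0$ is closer to the larger of the two spectral radii. Then $\bar P(F)\ge2/3$ and $P_\emptyset(F)\le1/3$. This is impossible, since $2/3-0.05>1/\sqrt3$. ∎

### C. Proof of Theorem 3

*The instances.* Set
$$H=\lceil\log_2n\rceil+6,\qquad N=\Big\lfloor\frac n{4H}\Big\rfloor,\qquad q=\frac1{\sqrt{128N}},\qquad w=\min\Big\{\frac K2,\frac{\bar R}{3qN}\Big\}.$$
The assumption on $\delta$ gives $\delta'\le q$.

Arrange $3H$ layers in a line. The first $H$ and last $H$ layers, called the tails, have $N$ nodes each. Each of the $H$ middle layers has $N$ *couples*, where a couple $u$ consists of two nodes $(u,+1)$ and $(u,-1)$.

Draw independent uniform signs $\sigma_u$ for the couples, and $\sigma_{\rm L},\sigma_{\rm R}$ for the tails. Give node $(u,\pm1)$ the color $\pm\sigma_u$, and give each tail node the sign of its tail. Join any two nodes of the same color in consecutive layers independently with probability $q$, by a symmetric edge of weight $w$. All other weights are zero.

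Given the signs, each color class is a path of layers with $N$ nodes per layer. The mean weight matrix of such a path with $j$ layers has spectral radius $2wqN\cos(\pi/(j+1))$. The longest path has $3H$ layers if $\sigma_{\rm L}=\sigma_{\rm R}$, and $2H$ layers otherwise. For large $n$, the two spectral radii differ by at least $G=wqN/H^2$.

By the matrix Bernstein inequality, with probability $1-o(1)$ the matrix $W$ is within $O(w\sqrt{qN\log n})=o(G)$ of its conditional mean in spectral norm. On this event, $R_0\le\bar R$.

Let $P_+$ and $P_-$ be the laws of the published array in the two cases. If $\alpha\le G/4$, then their total variation distance is at least $1/3-o(1)$. We will show that it is less than $1/4$. This gives $\alpha>G/4$, which proves the theorem.

*One entry.* Fix two nodes in consecutive layers. Let $m_0$ and $m_1$ be the densities of their published entry for the weights $0$ and $w$. Given the signs, the entry has density $p=m_0$ if their colors differ, and $p'=(1-q)m_0+qm_1$ if they agree.

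Write $m_1-m_0=x+y$, where $y=(m_1-em_0)_+$. Then $|x|\le(e-1)m_0$, and $\int y\le\delta'$ by (2). Let $\beta=\int\sqrt{pp'}$ be the *affinity* of $p$ and $p'$. Since $p+p'\ge\max\{m_0,qy\}$,
$$1-\beta^2\le\int(\sqrt p-\sqrt{p'})^2\le\int\frac{q^2(x+y)^2}{p+p'}\le2(e-1)^2q^2+2q\delta'\le8q^2.$$

*Comparison with erasures.* Replace this entry by one that reveals whether the two colors agree with probability $1-\beta^2$, and is blank otherwise. We claim that the affinity of $P_+$ and $P_-$ does not increase.

Fix the values of all other entries. Because the entries are independent given the signs, the two joint densities have the forms $ap+bp'$ and $cp+dp'$, with $a,b,c,d\ge0$. Put $X=\sqrt{ac}+\sqrt{bd}$ and $Y=\sqrt{(a+b)(c+d)}$, so that $Y\ge X$. We have the identity
$$(ap+bp')(cp+dp')=(\sqrt{ac}\,p+\sqrt{bd}\,p')^2+(Y^2-X^2)\,pp'.$$
Minkowski's inequality and concavity of the square root give
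$$\int\sqrt{(ap+bp')(cp+dp')}\ge\sqrt{(1-\beta^2)X^2+\beta^2Y^2}\ge(1-\beta^2)X+\beta^2Y.$$
The right side is the corresponding integral after the replacement. Integrating over the other entries proves the claim.

Make this replacement successively for all entries between consecutive layers. The remaining entries do not depend on the signs.

*Percolation.* Link two couples in consecutive middle layers if one of the four entries between them is revealed. Links are independent of each other and of the signs, and each occurs with probability at most $32q^2=1/(4N)$. Each couple has at most $2N$ possible links. By counting self-avoiding paths of length $H-1$, the first and last middle layers are connected with probability at most $N2^{-(H-1)}\le1/32$.

Suppose that they are not connected. Flip $\sigma_{\rm L}$, together with the signs of all couples in the first middle layer or connected to it. This bijection preserves every revealed value and changes the sign of $\sigma_{\rm L}\sigma_{\rm R}$. The two laws therefore agree conditionally on such a pattern of revealed entries.

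It follows that the affinity of the original laws is at least $31/32$. Their total variation distance is at most $\sqrt{1-(31/32)^2}<1/4$. ∎

### D. Proof of Theorem 4

**Part (a).** Let $\lambda=\min\{\bar R,\sqrt n\,k/(10\epsilon)\}$. Let $P_i$, with density $p_i$, be the transcript law when $w_{ii}=\lambda$ and all other weights vanish. Let $P_0$ be the law for the zero matrix. By (1), $\prod_i(p_i/p_0)=p_{\lambda I}/p_0$. Hence (3) gives
$$\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)=\mathrm{KL}(P_0\|P_{\lambda I})\le1+n/10\le n/5.$$
By Pinsker's inequality, some $P_i$ is within total variation distance $\sqrt{1/10}<1/3$ of $P_0$. The corresponding values of $R_0$ are $\lambda$ and $0$, so $\alpha\ge\lambda/2$.

**Part (b).** Below, $C$ denotes absolute constants, and limits are taken as $n\to\infty$ with $\xi$ fixed.

*Step 1: The instances.* Set
$$H=\lceil3/\xi\rceil+1,\qquad N=\Big\lfloor\frac n{H+1}\Big\rfloor,\qquad\theta=n^{-\xi/2},\qquad a=\min\Big\{\frac{\theta^2k}\epsilon,\frac{\bar R}{2N}\Big\}.$$
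Let $\mathcal X$ be the set of midpoints of $2N$ equal subintervals of $[-1,1]$, and let $\mu$ be the uniform law on $\mathcal X^N$.

Take layers $0,\dots,H$ of $N$ nodes each. Independently for each node $j$, draw a uniform label $x_j\in\mathcal X$, a fair bit $b_j$, and a vector $r_j\sim\mu$. Put $y_j=\operatorname{sign}x_j$. Let $X_\ell$ and $Y_\ell$ be the vectors of labels and signs in layer $\ell$.

For $\ell\ge1$, the row of a node $j$ in layer $\ell$ is supported on layer $\ell-1$. There it equals
$$a(\mathbf 1+y_jX_{\ell-1})\ \text{ if }b_j=1,\qquad a(\mathbf 1+r_j)\ \text{ if }b_j=0.$$
The block with rows in layer $0$ and columns in layer $H$ is $a(\mathbf 1+Y_0/2)(\mathbf 1+Y_H/2)^\top$. All other weights vanish. This defines $W$. Let $W'$ be the matrix obtained by setting $b_j=0$ throughout layer $H$.

Let $M_\ell$ be the nonzero block in the rows of layer $\ell$, divided by $aN$. Let $U_\ell$ be the vector $(b_jy_j)$ on that layer. For $\ell\ge1$, with probability $1-o(1)$,
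$$\big\|M_\ell-N^{-1}(\mathbf 1\mathbf 1^\top+U_\ell X_{\ell-1}^\top)\big\|=o(1).$$
The law of large numbers gives $\|M_\ell\|\to1$ for $\ell\ge1$, and $\|M_0\|\to5/4$, in probability. Since $M_0$ has rank one,
$$\rho(W)=aN\,G^{1/(H+1)},\qquad G=N^{-1}(\mathbf 1+Y_H/2)^\top M_H\cdots M_1(\mathbf 1+Y_0/2).$$
We have $\mathbb E|x_j|=1/2$. By induction, $M_\ell\cdots M_1(\mathbf 1+Y_0/2)$ is within $o(\sqrt N)$ of $\mathbf 1+4^{-\ell}U_\ell$. Hence $G\to1+4^{-H-1}$ in probability. For $W'$, the same calculation gives $G\to1$.

A power of $W/(aN)$ has one nonzero block in each of the $H+1$ block rows and columns. Each such block is a product of cyclically consecutive matrices $M_\ell$. If the product contains $j\ge1$ copies of $M_0$, then its norm is at most $(5/4+o(1))G^{j-1}$, and its length exceeds $(j-1)(H+1)$ by at most $2H+1$. If it contains none, then its length is at most $H$ and its norm is at most $1+o(1)$. These bounds are uniform in the power, and they also hold for $W'$.

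Thus, with probability $1-o(1)$, both matrices lie in $\mathcal W_2$ and have $R_0\le\bar R$. Their spectral radii concentrate at two values that differ by $aN$ times a positive constant depending only on $\xi$. It remains to show that the two averaged transcript laws are within total variation distance $1/4$.

*Step 2: A common privacy budget.* Fix a transcript $\omega$. For $j$ in layers $1,\dots,H$, put $\phi_j(x)=\log f_j(\omega,a(\mathbf 1+x))$. Let $u_j$ be the least number such that
$$\phi_j(x)-\phi_j(x')\le u_j(1+\theta\|x-x'\|)\qquad\text{for all }x,x'\in\mathcal X^N.$$
For each $j$, choose a pair that attains equality. Group the nodes by the power of two $J$ for which $J\le1+\theta\|x-x'\|<2J$. There are $O(\log n)$ groups.

Switching the rows of $s$ nodes in one group between their chosen pairs moves the matrix by at most $2Ja\sqrt s/\theta$. By (1) and (3), the sum of their values $u_j$ is at most $\epsilon/J+2\theta\sqrt s$. The $s$th largest value in the group is therefore at most $\epsilon/(Js)+2\theta/\sqrt s$. Squaring and summing gives, for almost every $\omega$ and large $n$,
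$$\sum_ju_j^2\le5\epsilon^2+O(\theta^2\log^2n)\le6\epsilon_0^2.\tag{6}$$
We take $6\epsilon_0^2\le1$, so that each $u_j\le1$.

*Step 3: Concentration.* The function $x\mapsto\min_{x'}\{\phi_j(x')+u_j\theta\|x-x'\|\}$ is $u_j\theta$-Lipschitz, and it is within $u_j$ of $\phi_j$ on $\mathcal X^N$. The uniform law on $[-1,1]^N$ is a 1-Lipschitz image of the standard Gaussian law, and rounding to $\mathcal X^N$ moves a point by at most $1$.

Gaussian concentration therefore gives a number $c_j$ and a function $g_j$ with
$$|\phi_j-c_j|\le u_j(1+\theta|g_j|),\qquad\mathbb E_\mu e^{g_j^2/C}\le2.$$
Apply the inequality $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\varphi$ to $\varphi=g_j^2/C$. For every law $\nu$ on $\mathcal X^N$, we obtain
$$\mathbb E_\nu(\phi_j-c_j)^2\le Cu_j^2\big(1+\theta^2\,\mathrm{KL}(\nu\|\mu)\big).\tag{7}$$

Now draw $W$ as in Step 1 and $\omega\sim P_W$. For $j$ in layer $\ell\ge1$, define
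$$z_j=\phi_j(y_jX_{\ell-1})-\phi_j(r_j),\qquad Z_\ell=\sum_{j\text{ in layer }\ell}\mathbb Ez_j^2.$$
These quantities are finite by (3).

Given $\omega$ and all other variables, (1) shows that the law of $r_j$ is either $\mu$ or $\nu\propto e^{\phi_j}\mu$. In the second case, Jensen's inequality and (7) give
$$\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\phi_j-\mathbb E_\mu\phi_j\le C\sqrt{1+\mathrm{KL}(\nu\|\mu)},$$
so $\mathrm{KL}(\nu\|\mu)\le C$.

Apply (7) to this conditional law of $r_j$, and to the laws of $X_{\ell-1}$ and $-X_{\ell-1}$ given $\omega$. Sum over $j$ using (6), and average over $\omega$. For a small enough absolute constant $\epsilon_0$, the result is
$$Z_\ell\le\tfrac1{20}\big(1+\theta^2I(X_{\ell-1};\omega)\big).\tag{8}$$

*Step 4: Decay of information along the layers.* Let $W^{(j)}$ be $W$ with $b_j$ flipped. The pair $(W,W^{(j)})$ is exchangeable, and its log-likelihood ratio is $\pm z_j$. The inequality $(p-p')\log(p/p')\le\frac12(p+p')\log^2(p/p')$ then gives
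$$\mathbb E\,\mathrm{KL}(P_W\|P_{W^{(j)}})\le\tfrac12\mathbb Ez_j^2.$$

For a set $\mathcal A$ of layers among $1,\dots,H$, let $W^{\mathcal A}$ be $W$ with all bits in those layers set to zero. By (1), $\mathrm{KL}(P_W\|P_{W^{\mathcal A}})$ is the sum of $\mathrm{KL}(P_W\|P_{W^{(j)}})$ over the nodes $j$ in those layers with $b_j=1$. Hence
$$\mathbb E\,\mathrm{KL}(P_W\|P_{W^{\mathcal A}})\le\tfrac12\sum_{\ell\in\mathcal A}Z_\ell.\tag{9}$$

Let $1\le\ell<H$. The vector $X_\ell$ is independent of the collection $\mathcal V$ of all other labels, all bits, and all vectors $r_j$. The matrix $W^{\{\ell,\ell+1\}}$ is a function of $\mathcal V$. Therefore
$$I(X_\ell;\omega)\le I(X_\ell;\omega\mid\mathcal V)\le\mathbb E\,\mathrm{KL}(P_W\|P_{W^{\{\ell,\ell+1\}}})\le\tfrac12(Z_\ell+Z_{\ell+1}).$$
Substituting into (8) gives $Z_{\ell+1}\le(1+\theta^2Z_\ell)/19$.

Since $I(X_0;\omega)\le N\log(2N)$, (8) also gives $Z_1\le n^2$. Thus
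$$Z_H\le\tfrac1{18}+\theta^{2(H-1)}n^2\le\tfrac1{18}+\tfrac1n.$$
Finally, $W'=W^{\{H\}}$. By (9), convexity, and Pinsker's inequality, the two averaged transcript laws are within total variation distance $\sqrt{Z_H}/2<1/4$. By Step 1, this proves the theorem. ∎
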